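# One private histogram for every linear estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

An anonymized histogram of $n$ items cannot be released with $\epsilon$-differential privacy to sorted $\ell_1$ error below order $\sqrt{n/\epsilon}$. Existing guarantees for estimating symmetric properties from a released histogram inherit this error. We ask how much of it remains if each linear estimator, unknown to the curator, only has to be accurate on its own. On sampled data almost none remains. We give one private release on which every linear estimator, for every distribution, has $1+o(1)$ times its non-private error plus $\tilde O(\epsilon^{-3/2})$ times its sensitivity. The exponent $3/2$ is optimal. More generally, we determine the optimal additive error as a function of $n$ and $\epsilon$, up to logarithmic factors, for both sampled and worst-case data. The released histogram can have negative prevalences, and we show that plug-in estimation needs them.

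## 1 Introduction

The anonymized histogram $h$ of a dataset records how often its labels occur and forgets which label has which count. It is described by its sorted counts $n_{(1)}\ge n_{(2)}\ge\cdots$, padded with zeros, or by its prevalences $\varphi_r(h)$, the number of labels with count $r\geq1$. Its size is $|h|=\sum_r r\varphi_r(h)$. Coefficients $f:\mathbb Z_{\ge0}\to\mathbb R$ with $f(0)=0$ define the *linear estimator*
$$f[h]=\sum_{r\ge1}f(r)\varphi_r(h).$$
For example, let $h=\{1,1,4\}$. Then $f(r)=\mathbf 1_{r>0}$ counts its three labels, and $f(r)=\binom r2$ counts its six collisions. Many uses of anonymized histograms have this form.

**Symmetric properties.** Entropy, support size, support coverage and distance to uniformity have sample-optimal linear estimators [10, 11, 12]. Here the data are a sample, and the target is a property of the distribution behind it.

**Password lists and degree sequences.** The number of users with a rare password and the number of $k$-stars in a graph are linear in the prevalences. Here the dataset itself is the target [8, 9].

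In both settings a curator publishes once, and each analyst later brings their own $f$. Suresh [1] showed that one private histogram can serve all of them, at a higher cost than answering a single $f$ known in advance. We determine how much higher the cost must be.

## 2 Differential privacy

### 2.1 Definitions

Two histograms are neighbors if one arises from the other by changing one count, possibly a zero count, by one. Their sorted count vectors are then at $\ell_1$ distance one [1]. A mechanism $\mathcal M$ is $\epsilon$-DP if $\Pr(\mathcal M(h)\in S)\le e^\epsilon\Pr(\mathcal M(h')\in S)$ for all neighbors $h,h'$ and all events $S$.

Let $\mathrm{Lap}(b)$ have density proportional to $e^{-|z|/b}$. Adding independent $\mathrm{Lap}(\kappa/\epsilon)$ noise to a vector of $\ell_1$ sensitivity $\kappa$ is $\epsilon$-DP [14].

Throughout, $n$ is a public integer larger than an absolute constant, $1/n\le\epsilon\le1$, and $L=\ln n$. The notation $\tilde O,\tilde\Theta$ hides powers of $L$, and $\lesssim$ hides constants.

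### 2.2 Error measure

Write $\|X\|=(\mathbb E X^2)^{1/2}$, and let
$$\Lambda_f(R)=\sup_{0\le r<R}|f(r+1)-f(r)|,\qquad \Lambda_f=\Lambda_f(\infty).$$
Thus $\Lambda_f$ is the sensitivity of $f[h]$. A *scheme* consists of an $\epsilon$-DP mechanism $\mathcal M$, which does not see $f$, and a decoder $g$. On *fixed data* the optimal error is
$$\Delta_{\rm fix}=\inf_{\mathcal M,g}\ \sup_{\Lambda_f\le1}\ \sup_{|h|\le n}\ \|g(\mathcal M(h),f)-f[h]\|.$$

For *sampled data* we use the standard Poisson model. A distribution $p$ on any finite alphabet gives independent counts $N_x\sim\mathrm{Poi}(np_x)$. For a constant $A>1$, let
$$\Delta_A=\inf_{\mathcal M,g}\ \sup_{\Lambda_f\le1}\ \sup_p\ \Big(\|g(\mathcal M(h),f)-\mathbb E f[h]\|-A\sqrt{\operatorname{Var}f[h]}\Big).$$
This is the additive cost of privacy beyond $A$ times the sampling error. In both definitions $f$ is arbitrary, but it is not chosen by inspecting the release.

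A *signed histogram* is a finitely supported real vector of prevalences, called improper in [1]. The formula for $f[\cdot]$ applies to it unchanged.

## 3 Previous and new results

### 3.1 Estimators unknown to the curator

**Previous results.** If $f$ is known, Laplace noise costs $O(\Lambda_f/\epsilon)$. This is the method of [3, 4], and each further estimator uses more privacy budget.

Suresh [1] releases a histogram with sorted $\ell_1$ error $O(\sqrt{(n/\epsilon)\log(2/\epsilon)})$, which Manurangsi [2] proved optimal. Plugging it into $f$ costs at most $\Lambda_f$ times this error. Ghazi et al. [5] follow the same route in the shuffle and pan-private models.

Another route adds noise to the labeled counts and removes the bias afterwards [5, 6]. Hillebrand et al. [7] do this for general $f$. Every label then contributes noise, so on $k$ labels the error is of order $\sqrt k/\epsilon$ even for $f(r)=r$.

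**New results.** The sorted $\ell_1$ distance equals $\sup_{\Lambda_f\le1}|f[H]-f[h]|$, so it measures the worst estimator for the realized noise. Any individual estimator can do far better.

**Theorem 1** (Appendices B and D). *SignedHist is $\epsilon$-DP, takes $\tilde O(n)$ arithmetic operations on inputs of size $O(n)$, and returns a signed histogram $H$. On sampled data, for every $p$, every $f$ with $\Lambda_f<\infty$ and every target $\theta\in\mathbb R$,*
$$\|f[H]-\theta\|\le\Big(1+O\big(\tfrac1{\log n}\big)\Big)\|f[h]-\theta\|+\tilde O(\epsilon^{-3/2})\,\Lambda_f(R_0)+n^{-\omega(1)}\Lambda_f,$$
*where $R_0=\tilde O(\epsilon^{-2})$.*

For constant $\epsilon$, the additive cost falls from $\sqrt n$ to $\operatorname{polylog}n$. The comparison holds for each distribution separately and does not involve the alphabet size. Moreover, essentially only the sensitivity at small counts matters. The collision count, truncated at $r=2n$, has sensitivity of order $n$, yet its additive cost is $\tilde O(\epsilon^{-7/2})$.

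The next theorem gives the optimal rates in both models.

**Theorem 2** (Appendices D and E). *For every $A>1$ there is $c>0$ such that, for $1/(cn)\le\epsilon\le c$,*
$$\Delta_{\rm fix}=\tilde\Theta\left(\min\left\{\frac{n^{1/3}}{\epsilon^{2/3}},\frac{n^{1/4}}{\epsilon^{5/4}}\right\}\right),\qquad
\Delta_A=\tilde\Theta\left(\min\left\{\frac{n^{1/3}}{\epsilon^{2/3}},\frac{n^{1/8}}{\epsilon^{9/8}},\frac1{\epsilon^{3/2}}\right\}\right).$$
*The upper bounds are attained by SignedHist with the decoder $f[H]$. The lower bounds lose no logarithmic factor.*

On fixed data the rate changes at $n=\epsilon^{-7}$. On sampled data it changes at $n=\epsilon^{-11/5}$ and stops growing at $n=\epsilon^{-3}$. Beyond that point, not knowing the estimator costs a factor $\tilde\Theta(1/\sqrt\epsilon)$ over the Laplace mechanism. Sampling is essential for this, since $\Delta_{\rm fix}$ keeps growing as $n^{1/4}$.

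Negative prevalences are also essential.

**Theorem 3** (Appendix E). *In the setting of Theorem 2, allow only schemes that output nonnegative real prevalences and decode by $f[H]$. Then $\Delta_{\rm fix}=\Omega(\sqrt{n/\epsilon})$ and $\Delta_A=\Omega(\min\{\sqrt{n/\epsilon},\epsilon^{-2}\})$.*

So no sharper analysis of plug-in estimation from the histograms of [1, 2] can give our rates.

### 3.2 Symmetric property estimation

**Corollary 1** (Appendix F). *Suppose that $f[h]$ estimates a property with root mean square error at most $\alpha$, and that $\Lambda_f\le n^{\beta-1}$. A release that does not depend on $f$ gives error at most $2\alpha$ in either of the following cases.*

1. *The sample is Poisson and $n^{1-\beta}\ge \operatorname{polylog}(n)/(\alpha\epsilon^{3/2})$.*
2. *The sample has exactly $n$ items and $n^{1-3\beta/2}\ge \operatorname{polylog}(n)/(\alpha^{3/2}\epsilon)$.*

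The corresponding condition in [1] is $n^{1-2\beta}\gtrsim\log(2/\epsilon)/(\alpha^2\epsilon)$, which needs $\beta<1/2$. Case 1 covers every $\beta<1$. For constant $\epsilon$ it matches, up to logarithms, the condition $n^{1-\beta}\gtrsim1/(\alpha\epsilon)$ for adding Laplace noise to one known estimator.

Our results concern rates. The logarithmic factor in Theorem 1 is $L^{10}$ and has not been optimized. Unlike the algorithm of [1], ours takes $n$ as an input and does not run in sublinear time.

## 4 SignedHist

### 4.1 Approach

Two simpler algorithms explain the design. Assume $\Lambda_f\le1$ and ignore logarithms.

**A high-variance algorithm.** Add Laplace noise to the first $n$ cumulative prevalences $\sum_{t\ge r}\varphi_t$. Every linear estimator is then unbiased, with error at most $\sqrt n/\epsilon$. Noisy sorted counts locate each count to within $1/\epsilon$, and away from these locations they determine the cumulative prevalences exactly. Only $\sqrt{n/\epsilon}$ noisy coordinates remain, and the error drops to $n^{1/4}\epsilon^{-5/4}$.

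**A biased algorithm.** Spread each count over the two nearest points of a coarse grid, as in the smoothing step of [1]. There are fewer noisy coordinates, but the smoothing biases of different labels can all have the same sign. Balancing the two errors gives $n^{1/3}\epsilon^{-2/3}$.

**Using the sampling noise.** On a window near $r$ of width slightly below $\sqrt r$, a Poisson mass function with mean near $r$ has two useful properties.

- It is very close to a polynomial of degree $\log n$. Replacing $f$ by its local projection onto such polynomials therefore barely changes its mean.
- It is within a factor $1+o(1)$ of a constant. The projection therefore barely increases the variance of $f$.

So it suffices to release a few moments per window. In windows wider than $1/\epsilon$, we can charge the privacy noise to the sampling variance of the labels that land there. The narrower windows lie below $r=1/\epsilon^2$, and there are $1/\epsilon$ of them. Each adds an independent error $1/\epsilon$, for a total of $\epsilon^{-3/2}$.

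**Sources of the ideas.** Tent smoothing, noise on smoothed cumulative prevalences, and locating counts privately come from [1]. Noise on sorted counts comes from [8]. Local polynomials at scale $\sqrt r$ are used for non-private estimation in [13, 4], and noisy polynomial moments for private synthetic data in [19]. Guarantees for each query, as opposed to all queries at once, are familiar from sketching [18].

Our main lower bound tests whether the data and the query are correlated, in the spirit of [15], using a contraction argument as in [16]. For labeled tables, a cost of nonnegativity was shown in [17].

### 4.2 Windows and moments

The algorithm uses a degree $d$ and knots $s_0=0$, $s_{j+1}=s_j+\ell_j$. There are three settings, and Theorem 1 uses (S).

| Setting | Gap $\ell_j$ | Degree $d$ |
|---|---|---|
| (S) | $\max(1,\lceil\sqrt{s_j}/L^2\rceil)$ | $\lceil L\rceil$ |
| (U) | $1$ | $0$ |
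| (G) | $\max(1,\lceil s_j/m\rceil)$, where $m=\lceil(n\epsilon)^{2/3}\rceil$ | $0$ |

In each setting $s_1=1$, and for $j\ge1$ we have $\ell_{j-1}\le\ell_j\le2\ell_{j-1}$ and $s_{j+1}\le2s_j$.

Let $w_j$ be the piecewise linear tent that equals one at $s_j$ and zero at all other knots, so that $\sum_{j\ge0}w_j=1$. *Window* $j$ is the set $I_j$ of nonnegative integers where $w_j>0$. Put
$$\omega_j=\sum_r w_j(r),\qquad\langle u,v\rangle_j=\frac1{\omega_j}\sum_r w_j(r)u(r)v(r),$$
and write $\|\cdot\|_j$ for the associated norm. Then $I_0=\{0\}$, and $\omega_j=(\ell_{j-1}+\ell_j)/2$ for $j\ge1$.

Let $P_{j,0}=1,P_{j,1},\dots$ be an orthonormal basis for the restrictions to $I_j$ of polynomials of degree at most $d$. For $j\ge1$ define
$$\psi_{j,0}=\sum_{i\ge j}w_i,\qquad \psi_{j,a}=w_jP_{j,a}\quad(a\ge1).$$
Thus $\psi_{j,0}[h]$ is a smoothed cumulative prevalence, and the other $\psi_{j,a}[h]$ are local moments.

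> **Algorithm SignedHist**
>
> **Input:** $h$, $n$, $\epsilon$.
>
> **Parameters:** $\kappa=2+800d^5$, $\sigma=2\kappa/\epsilon$, $D=L^2/\epsilon$, and the least $J$ with $s_J\ge2n$. All noise variables are independent.
>
> 1. **Noisy counts.** For $1\le i\le2n$, let $Y_i=n_{(i)}+\mathrm{Lap}(2/\epsilon)$.
> 2. **Noisy moments.** For $1\le j\le J$ and all $a$, let $X_{j,a}=\psi_{j,a}[h]+Z_{j,a}/\ell_j$, where $Z_{j,a}\sim\mathrm{Lap}(\sigma)$.
> 3. **Clean empty windows.** Call $j\in\{1,\dots,J\}$ *active* if some $Y_i$ lies in $[s_{j-1}-D,s_{j+1}+D]$. For each inactive $j$, reset $X_{j,0}=|\{i:Y_i>s_j\}|$ and $X_{j,a}=0$ for $a\ge1$.
> 4. **Output.** With $X_{J+1,0}=0$, return $H$ given by
> $$\varphi_r(H)=\sum_{j=1}^J\frac{w_j(r)}{\omega_j}\Big(X_{j,0}-X_{j+1,0}+\sum_{a\ge1}X_{j,a}P_{j,a}(r)\Big).$$

## References

[1] A. T. Suresh. Differentially private anonymized histograms. NeurIPS, 2019. arXiv:1910.03553.

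[2] P. Manurangsi. Tight bounds for differentially private anonymized histograms. SOSA, 2022. arXiv:2111.03257.

[3] J. Acharya, G. Kamath, Z. Sun, H. Zhang. INSPECTRE: Privately estimating the unseen. ICML, 2018.

[4] Y. Hao, A. Orlitsky. Unified sample-optimal property estimation in near-linear time. NeurIPS, 2019.

[5] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi. Anonymized histograms in intermediate privacy models. NeurIPS, 2022.

[6] H. Wu, R. Pagh. Profile reconstruction from private sketches. ICML, 2024.

[7] Q. Hillebrand, J. Imola, R. Pagh, S. Sejer. Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502, 2026.

[8] M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. VLDB, 2010.

[9] J. Blocki, A. Datta, J. Bonneau. Differentially private password frequency lists. NDSS, 2016.

[10] G. Valiant, P. Valiant. The power of linear estimators. FOCS, 2011.

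[11] Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. IEEE Trans. Inf. Theory, 2016.

[12] A. Orlitsky, A. T. Suresh, Y. Wu. Optimal prediction of the number of unseen species. PNAS, 2016.

[13] Y. Han, J. Jiao, T. Weissman. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. COLT, 2018.

[14] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

[15] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019.

[16] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.

[17] J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. NeurIPS, 2021.

[18] A. Andoni, J. Chen, R. Krauthgamer, B. Qin, D. Woodruff, Q. Zhang. On sketching quadratic forms. ITCS, 2016.

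[19] C. Musco, C. Musco, L. Rosenblatt, A. V. Singh. Sharper bounds for Chebyshev moment matching, with applications. COLT, 2025.

# Appendix

We write $\nu$ for a quantity that is $n^{-\omega(1)}$ uniformly in all other parameters. It may change from line to line, and it absorbs fixed powers of $n$ and $1/\epsilon$.

## A Properties of the local projection

**Lemma 1.** *Let $d,j\ge1$, and let $Q$ be a polynomial of degree at most $d$ with $\|Q\|_j=1$. Then $w_jQ$ changes by at most $400d^4/\ell_j$ between consecutive integers.*

*Proof.* At every integer, $(w_jQ)^2\le w_jQ^2\le\omega_j\le\ell_j$. If $\ell_j\le32d^2$, the change is therefore at most $2\sqrt{\ell_j}\le400d^3/\ell_j$.

Suppose $\ell_j>32d^2$, and let $B$ be the maximum of $|Q|$ on the real interval $[s_{j-1},s_{j+1}]$. Markov's polynomial inequality gives $|Q'|\le2d^2B/\ell_j$ there. Hence $|Q|\ge B/2$ on a subinterval of length $t=\ell_j/(4d^2)>8$. Its middle half contains at least $t/4$ integers, and $w_j\ge t/(4\ell_j)$ at each of them. Thus
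$$\ell_j\ge\sum_r w_j(r)Q(r)^2\ge\frac t4\cdot\frac t{4\ell_j}\cdot\frac{B^2}4,$$
so $B\le32d^2$. The change is at most $B/\ell_{j-1}+2d^2B/\ell_j\le128d^4/\ell_j$. ∎

Define the local projections and their blend by
$$\Pi_jf=\sum_a\langle f,P_{j,a}\rangle_jP_{j,a},\qquad Tf=\sum_{j\ge0}w_j\Pi_jf.$$
For $j\ge1$ put
$$c_{j,0}=\langle f,1\rangle_j-\langle f,1\rangle_{j-1},\qquad c_{j,a}=\langle f,P_{j,a}\rangle_j\ \ (a\ge1),\qquad C_j^2=\sum_ac_{j,a}^2.$$
Since $\langle f,1\rangle_0=f(0)=0$, summation by parts gives
$$Tf=\sum_{j\ge1}\sum_ac_{j,a}\psi_{j,a},\qquad f[H]=\sum_{j=1}^J\sum_ac_{j,a}X_{j,a}.\tag{1}$$

Let $I_j^+$ be the set of integers in $[s_{j-2},s_{j+2}]$, where $s_{-1}=0$. It has at most $6\ell_j$ elements, and each integer lies in at most five such sets.

**Lemma 2.** *For every real $b$,*
$$C_j^2\lesssim\frac1{\ell_j}\sum_{r\in I_j^+}(f(r)-b)^2.$$
*In particular, $C_j\lesssim\ell_j\Lambda_f(s_{j+2})$.*

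*Proof.* Bessel's inequality gives $\sum_{a\ge1}c_{j,a}^2\le\|f-b\|_j^2$. Also $c_{j,0}^2\le2\|f-b\|_j^2+2\|f-b\|_{j-1}^2$. Both $\omega_j$ and $\omega_{j-1}$ are at least $\ell_j/4$, which proves the first claim. For the second, take $b=f(s_j)$. ∎

## B Privacy analysis of SignedHist

The sorted counts have sensitivity one, so step 1 is $\epsilon/2$-DP.

For step 2, consider the vector $(\ell_j\psi_{j,a}[h])_{j\ge1,a}$. Let a count move from $r$ to $r+1$, where $s_i\le r<s_{i+1}$. Among the coordinates with $a=0$, only $j=i+1$ changes, and it changes by $\ell_{i+1}/\ell_i\le2$. Among those with $a\ge1$, only the at most $2d$ coordinates with $j\in\{i,i+1\}$ change. By Lemma 1, each changes by at most $400d^4$.

The sensitivity is therefore at most $\kappa$, and step 2 is $\epsilon/2$-DP. Steps 3 and 4 use only the outputs of the first two steps. So the algorithm is $\epsilon$-DP in all three settings, on histograms of every size.

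## C Poisson distributions on a window

This appendix concerns setting (S). Put $t_j=\sqrt{s_j}$. Since $t_{j+1}-t_j=\ell_j/(t_j+t_{j+1})$,
$$\frac1{3L^2}\le t_{j+1}-t_j\le1.\tag{2}$$

Call window $j$ *exact* if $s_j\le L^4$. An exact window is a single point, so $\Pi_jf=f$ on it. For every other window $\ell_j\le2t_j/L^2$, and $I_j^+$ lies within $6t_j/L^2$ of $s_j$.

Fix $0<\lambda\le n$, and let $N\sim\mathrm{Poi}(\lambda)$ have mass function $\pi$. Call a non-exact window *near* $\lambda$ if $|t_j-\sqrt\lambda|\le L$, and *far* otherwise.

**Lemma 3.**

(a) *If $j$ is near $\lambda$, then $\lambda\ge1$ and $\pi(r)=(1+O(1/L))\pi(s_j)$ on $I_j^+$. Moreover, some polynomial $q$ of degree at most $d$ satisfies $|\pi-q|\le\nu\pi(s_j)$ on $I_j$.*

(b) $\sum_{j\text{ far}}\sum_{r\in I_j^+}r^2\pi(r)\le\nu\lambda$.

*Proof.* (a) We have $t_j>L^2$ and $\sqrt\lambda/t_j=1+O(L/t_j)$, so $\lambda\geq1$. Extend $\pi$ to complex $z$ by $\pi(z)=e^{-\lambda}\lambda^z/\Gamma(z+1)$. On the disc $|z-s_j|\le t_j/L$, Stirling's expansion of $\Gamma'/\Gamma$ gives
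$$\frac{\pi'(z)}{\pi(z)}=\ln\frac\lambda z+O(1/s_j)=O(L/t_j).$$
Integrating from $s_j$ gives the estimate on $I_j^+$. It also gives $|\pi(z)|\lesssim\pi(s_j)$ on the whole disc.

Let $q$ be the degree-$d$ Taylor polynomial at $s_j$. By Cauchy's estimates, its error on $I_j$ is $O((6/L)^{d+1})\pi(s_j)$. This is at most $\nu\pi(s_j)$ because $d\ge L$.

(b) The Chernoff exponent of $N$ at $r$ is $r\ln(r/\lambda)-r+\lambda\ge(\sqrt r-\sqrt\lambda)^2$. Hence $\Pr(|\sqrt N-\sqrt\lambda|\ge u)\le2e^{-u^2}$.

If $j$ is far and $r\in I_j^+$, then $|\sqrt{r-1}-\sqrt\lambda|\ge L-3$ by (2). Using $r\pi(r)=\lambda\pi(r-1)$ and the Cauchy–Schwarz inequality, the sum is at most
$$5\lambda\,\mathbb E\big[(N+1)\mathbf 1_{|\sqrt N-\sqrt\lambda|\ge L-3}\big]\le5\sqrt2\,\lambda(n+2)e^{-(L-3)^2/2}\le\nu\lambda.\qquad∎$$

**Lemma 4.** *For every $f$ with $\Lambda_f<\infty$,*
$$|\mathbb E\,Tf(N)-\mathbb Ef(N)|\le\nu\lambda\Lambda_f,\qquad\operatorname{Var}Tf(N)\le(1+O(1/L))\operatorname{Var}f(N)+\nu\lambda\Lambda_f^2.$$

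*Proof.* Let $e_j=f-\Pi_jf$ on $I_j$. Then $\|e_j\|_j\le\|f-f(s_j)\|_j\le\Lambda_f\ell_j$. On a non-exact window this implies
$$w_j(r)e_j(r)^2\le\Lambda_f^2\ell_j^3\le\Lambda_f^2r^2,\qquad w_j(r)|e_j(r)|\le\Lambda_fr.\tag{3}$$

*Mean.* We have $\mathbb Ef(N)-\mathbb E\,Tf(N)=\sum_j\sum_r\pi w_je_j$. Exact windows contribute zero. Far windows contribute at most $\nu\lambda\Lambda_f$ in absolute value, by (3) and Lemma 3(b).

On a near window, $e_j$ is orthogonal to the polynomial $q$ of Lemma 3(a). Therefore
$$\Big|\sum_r\pi w_je_j\Big|=\Big|\sum_r(\pi-q)w_je_j\Big|\le\nu\pi(s_j)\omega_j\Lambda_f\ell_j.$$
Here $\ell_j\le n$ and $\lambda\ge1$, and $\sum_{j\text{ near}}\pi(s_j)\omega_j\lesssim1$. This proves the first claim.

*Variance.* Let $\mu=\mathbb Ef(N)$. Since the tents sum to one, convexity gives
$$\operatorname{Var}Tf(N)\le\mathbb E(Tf(N)-\mu)^2\le\sum_j\sum_r\pi w_j(\Pi_jf-\mu)^2.$$
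We compare term $j$ with $V_j=\sum_r\pi w_j(f-\mu)^2$, noting that $\sum_jV_j=\operatorname{Var}f(N)$.

- On an exact window, the term equals $V_j$.
- On a near window, $\pi$ is constant up to a factor $1+O(1/L)$, and $\|\Pi_jf-\mu\|_j=\|\Pi_j(f-\mu)\|_j\le\|f-\mu\|_j$. So the term is at most $(1+O(1/L))V_j$.
- On a far window, the term is at most $(1+1/L)V_j+(1+L)\sum_r\pi w_je_j^2$. By (3) and Lemma 3(b), the second parts sum to at most $\nu\lambda\Lambda_f^2$.

Adding the three cases proves the second claim. ∎

## D Utility analysis of SignedHist

### D.1 Error decomposition

Let $G$ be the event that $|h|\le2n$ and $|Y_i-n_{(i)}|\le D$ for all $i$. In both data models,
$$\Pr(G^c)\le e^{-n/3}+2ne^{-L^2/2}\le\nu.$$

**Lemma 5.** *In every setting, $f[H]=(Tf)[h]+\xi+\rho$, where*
$$\mathbb E\xi^2=2\sigma^2\sum_{j=1}^J\Pr(j\text{ active})\frac{C_j^2}{\ell_j^2},\qquad\|\rho\|\le\nu\Lambda_f.\tag{4}$$

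*Proof.* Let $\xi=\sum_{j\text{ active}}\sum_ac_{j,a}Z_{j,a}/\ell_j$. The $Z_{j,a}$ are centered, independent, and independent of the active set. This gives the formula for $\mathbb E\xi^2$.

Suppose that $G$ holds and $j$ is inactive. Then $Y_i>s_j$ implies $n_{(i)}>s_{j+1}$, and $Y_i\le s_j$ implies $n_{(i)}<s_{j-1}$. So step 3 sets $X_{j,a}=\psi_{j,a}[h]$ exactly. On $G$ we also have $\psi_{j,a}[h]=0$ for $j>J$. By (1), $\rho=0$ on $G$.

Off $G$ we use $|c_{j,a}|\lesssim\Lambda_f\ell_j$. The reset values contribute $O(\Lambda_fn^2)$ to $\rho$, since $\sum_{j\le J}\ell_j\lesssim n$. The omitted true values contribute $O(\Lambda_f\kappa|h|)$, by the sensitivity bound of Appendix B. Hence $|\rho|\lesssim\Lambda_f(n^2+\kappa|h|)\mathbf 1_{G^c}$, and the Cauchy–Schwarz inequality gives $\|\rho\|\le\nu\Lambda_f$. ∎

### D.2 Sampled data

Use setting (S). Let $\pi_x$ be the law of $N_x$, let $\mu_x=\mathbb Ef(N_x)$, and let $V=\operatorname{Var}f[h]=\sum_x\operatorname{Var}f(N_x)$. Summing Lemma 4 over the independent labels gives
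$$\|(Tf)[h]-\theta\|\le(1+O(1/L))\|f[h]-\theta\|+\nu\Lambda_f.\tag{5}$$
It remains to bound $\mathbb E\xi^2$. Call a window *wide* if $\ell_j\ge\sigma L$, and *narrow* otherwise. Note that $\sigma L\ge8D$.

**Wide windows.** For a wide window, $\ell_{j-2}$ and $\ell_{j+1}$ are at least $2D$. If it is active and $G$ holds, some true count lies in $I_j^+$. So
$$\Pr(j\text{ active})\le\nu+\sum_x\pi_x(I_j^+).$$
We substitute this into (4).

If $j$ is near $np_x$, Lemma 2 with $b=\mu_x$ and Lemma 3(a) give
$$\pi_x(I_j^+)\,C_j^2\lesssim\pi_x(s_j)\sum_{r\in I_j^+}(f(r)-\mu_x)^2\lesssim\sum_{r\in I_j^+}\pi_x(r)(f(r)-\mu_x)^2.$$
The sum over all near pairs $(j,x)$ is $O(V)$. Since $\sigma^2/\ell_j^2\le L^{-2}$, these pairs contribute $O(V/L^2)$ to (4).

For the far pairs and the term $\nu$, use $C_j\lesssim\Lambda_f\ell_j$ and Lemma 3(b). They contribute at most $\nu\Lambda_f^2$.

**Narrow windows.** A narrow window has $t_j<\sigma L^3$. By (2), there are at most $3\sigma L^5$ of them, and each satisfies
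$$s_{j+2}\le R_0:=(\sigma L^3+2)^2.$$
Let $S$ be the expected number of active narrow windows. By Lemma 2, each active one contributes $O(\sigma^2\Lambda_f(R_0)^2)$. Altogether,
$$\|\xi\|\lesssim\frac{\sqrt V}L+\sigma\sqrt S\,\Lambda_f(R_0)+\nu\Lambda_f.\tag{6}$$

Now $\sigma\lesssim L^5/\epsilon$ and $S\le3\sigma L^5$, so $\sigma\sqrt S\lesssim L^{10}\epsilon^{-3/2}$. Also $\sqrt V\le\|f[h]-\theta\|$. Lemma 5, (5) and (6) give the error bound of Theorem 1.

### D.3 Upper bounds in Theorem 2

Let $\Lambda_f\le1$. Since $n\ge c^{-2}$, the factor $1+O(1/L)$ is below $A$ when $c$ is small. Theorem 1 with $\theta=\mathbb Ef[h]$ then gives $\Delta_A=\tilde O(\epsilon^{-3/2})$.

**The rate $n^{1/8}\epsilon^{-9/8}$.** We bound $S$ in a second way. Let $R=\sqrt{n/\epsilon}+8\sigma L$, which is $\tilde O(\sqrt{n/\epsilon})$ because $n\epsilon\geq 1$. By (2), at most $3L^2\sqrt R$ windows $j\geq1$ have $s_j\le R$.

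On $G$, an active narrow window with $s_j>R$ has its knot within $2\sigma L$ of a count. That count is at least $R/2$, and there are at most $4n/R$ such counts. Knots above $R$ are at least $\sqrt R/L^2$ apart, and they can belong to narrow windows only if $\sqrt R<\sigma L^3$. So each count accounts for at most $5\sigma L^3/\sqrt R$ windows. Therefore
$$S\le3L^2\sqrt R+\frac{20n\sigma L^3}{R^{3/2}}+\nu=\tilde O\big((n/\epsilon)^{1/4}\big),$$
and (6) gives the rate.

**The rate $n^{1/4}\epsilon^{-5/4}$.** Use setting (U) on fixed data. Then $Tf=f$ and $\sigma=4/\epsilon$. Let $R=\sqrt{n/\epsilon}+8D$. On $G$, each active $j>R$ is within $3D$ of one of the at most $2n/R$ counts exceeding $R/2$. So at most $R+14nD/R=\tilde O(\sqrt{n/\epsilon})$ windows are active. Lemmas 2 and 5 give the rate.

**The rate $n^{1/3}\epsilon^{-2/3}$.** Use setting (G), in either model. Here $\Pi_jf$ is an average of $f$ over $I_j$. For $j\geq1$ and $r\in I_j$, the diameter of $I_j$ is at most $2(\ell_j-1)\le2s_j/m\le4r/m$. Hence $|Tf(r)-f(r)|\le4r/m$.

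Since $s_{j+1}\ge(1+1/m)s_j$, we also have $J\lesssim mL$. By Lemmas 2 and 5,
$$\|f[H]-f[h]\|\lesssim\frac nm+\frac{\sqrt{mL}}\epsilon\lesssim\sqrt L\,\frac{n^{1/3}}{\epsilon^{2/3}}.\tag{7}$$
This bounds $\Delta_{\rm fix}$, and by the triangle inequality it bounds $\Delta_A$.

In each model the best setting depends only on $n$ and $\epsilon$, so the minimum of the rates is attained.

### D.4 Time complexity

Gram–Schmidt on window $j$ takes $O((d+1)^2\ell_j)$ operations, and $\sum_{j\le J}\ell_j\lesssim n$. The moments and the output take no longer. Step 3 needs one sort of the $Y_i$. The total is $\tilde O(n)$, counting each Laplace draw as one operation.

## E Lower bounds

The notation of this appendix is independent of the algorithm, and constants may depend on $A$.

### E.1 A family of inputs

Let $K,m,s$ be positive integers, and put $W=4ms$. We require
$$\frac1{200}\le\epsilon W\le\frac1{100},\qquad2K^2W\le n,\qquad\text{and, for sampled data, }\ s^2\ge32KW.\tag{8}$$

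For $i\in[K]$, cut the block $B_i=[(2i-1)W,2iW]$ into $m$ cells of length $4s$, with centers $z_{ij}$. A configuration $x$ has coordinates $x_i=(j_i,b_i)\in[m]\times\{\pm1\}$, and it defines $\lambda_i=z_{ij_i}+b_is$.

- On fixed data, there are $K$ labels, with counts $N_i=\lambda_i$.
- On sampled data, $N_i\sim\mathrm{Poi}(\lambda_i)$. The remaining mean $n-\sum_i\lambda_i$ is spread evenly over filler labels. We take so many fillers that the expected number with count at least two is at most $1/(64s^2)$.

Three facts hold in both models.

**(F1)** $\mathbb E|N_i-\lambda_i|\le\sqrt{2KW}\le s/4$ on sampled data, and $N_i=\lambda_i$ on fixed data.

**(F2)** The expected number of labels other than $i$ with count in $B_i$ is at most $1/32$. Indeed, $\lambda_{i'}$ is at distance at least $|i-i'|W$ from $B_i$. By Chebyshev's inequality and (8), label $i'$ contributes at most $1/(256|i-i'|^2)$. These terms sum to less than $1/64$, and the fillers add at most $1/64$.

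**(F3)** Moving one $\lambda_i$ by $t$ changes every output probability of an $\epsilon$-DP mechanism by a factor at most $e^{3\epsilon t}$. On fixed data this is group privacy. On sampled data, adding $\mathrm{Poi}(t)$ independent items multiplies an output probability by a factor between $e^{-t(1-e^{-\epsilon})}$ and $e^{t(e^\epsilon-1)}$. Both inputs arise in this way from the coordinatewise minimum of their means, and $e^\epsilon-e^{-\epsilon}\le3\epsilon$.

Let $\mathcal F$ be the set of $f$ that vanish outside the blocks and satisfy $\Lambda_f\le1$ and $|f|\le s$. Fix a scheme, and let $\delta$ be the supremum of $\|g(\mathcal M(h),f)-\mathbb E_xf[h]\|$ over $f\in\mathcal F$ and all $x$.

On fixed data the error of the scheme is at least $\delta$. On sampled data $\operatorname{Var}f[h]\le\sum_i\lambda_i+1\le4K^2W$, so its additive error is at least
$$\delta-2AK\sqrt W.\tag{9}$$

### E.2 Arbitrary schemes

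**Lemma 6.** *If $1600m^3\le K$, then $\delta\ge W\sqrt{Km}/3$.*

*Proof.* Let $\zeta$ be the odd function that equals $\min(v,2s-v)$ for $v\in[0,2s]$ and zero for $v>2s$. For $\tau\in\{\pm1\}^{K\times m}$, let
$$f_\tau(r)=\sum_{i,j}\tau_{ij}\,\zeta(r-z_{ij}).$$
Then $f_\tau\in\mathcal F$. Its target is $\mu=\sum_{i,j}\tau_{ij}U_{ij}(x)$, where $U_{ij}(x)=\mathbb E_x\,\zeta(\cdot-z_{ij})[h]$. By (F1) and (F2),
$$b_iU_{ij_i}(x)\ge s-\frac s4-\frac s{32}\ge\frac s2,\qquad\sum_j|U_{ij}(x)|\le2s.\tag{10}$$

Let $\eta=40\sqrt{m^3/K}\le1$, and define a law $P_\eta$ as follows. Draw $x$ uniformly. Given $x$, draw independent signs, where $\tau_{ij_i}$ has mean $\eta b_i$ and all other signs have mean zero. Draw $h$ from configuration $x$ and set $Y=\mathcal M(h)$. Define $P_0$ in the same way with all means zero. Under both laws $\tau$ is uniform and $Y$ has the same marginal. Under $P_0$ they are independent.

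*An accurate scheme distinguishes the laws.* Let $u=\eta Ks/8=\frac54W\sqrt{Km}$. By (10), given $x$, the variance of $\mu$ is at most $4Ks^2\le4u^2/25$. Its conditional mean is zero under $P_0$ and at least $4u$ under $P_\eta$.

Consider the test $g(Y,f_\tau)>2u$. By Chebyshev's inequality, its two error probabilities sum to at most
$$\frac8{25}+\frac{2\delta^2}{u^2}.\tag{11}$$

*Privacy keeps the laws close.* The KL divergence between the two laws of $(\tau,Y)$ is the mutual information $I(\tau;Y)$ under $P_\eta$. Write $\tau_i$ for row $i$. The pairs $(x_i,\tau_i)$ are independent, and $Y$ depends on them only through $x$. So
$$I(\tau;Y)=\sum_iI(\tau_i;Y\mid\tau_{<i})\le\sum_iI(\tau_i;Y\mid\tau_{<i},x_{-i})=\sum_iI(\tau_i;Y\mid x_{-i}).$$

Fix $i$ and $x_{-i}$. Let $q_{j,b}$ be the density of $Y$ when $x_i=(j,b)$, and let $\bar q$ be the average of these $2m$ densities. Given $\tau_i$, the density of $Y$ is
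$$\bar q+\frac\eta{2m}\sum_j\tau_{ij}(q_{j,+}-q_{j,-}).$$
By (F3), $q_{j,b}\le e^{3\epsilon W}\bar q\le2\bar q$. The two positions within a cell are $2s$ apart, so
$$|q_{j,+}-q_{j,-}|\le(1-e^{-6\epsilon s})\,2\bar q\le12\epsilon s\,\bar q.$$
Bound KL divergence by $\chi^2$ divergence and average over the uniform signs. The cross terms vanish, leaving
$$I(\tau;Y)\le K\cdot\frac{\eta^2}{4m^2}\cdot m(12\epsilon s)^2=3600(\epsilon W)^2\le0.36.$$

By Pinsker's inequality the total variation distance is below $0.43$, so (11) is at least $0.57$. Thus $\delta^2\ge u^2/8$, which proves the lemma. ∎

**Lower bounds in Theorem 2.** Let $c_1>0$ be small in terms of $A$, and let $c$ be smaller still. On fixed data take
$$K=\lfloor\sqrt{n\epsilon}\rfloor,\qquad m=\left\lfloor\min\left\{\Big(\frac K{1600}\Big)^{1/3},\frac1{500\epsilon}\right\}\right\rfloor.$$
On sampled data take
$$K=\left\lfloor\min\left\{\sqrt{n\epsilon},\frac{c_1}\epsilon\right\}\right\rfloor,\qquad m=\left\lfloor\min\left\{\Big(\frac K{1600}\Big)^{1/3},\frac1{500\sqrt{K\epsilon}}\right\}\right\rfloor.$$
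In both cases let $s=\lfloor1/(400\epsilon m)\rfloor$.

These are positive integers, and $s\ge1/(800\epsilon m)$. The first two conditions of (8) follow. On sampled data,
$$s^2\ge\Big(\frac58\Big)^2\frac K\epsilon\ge\frac{0.32K}\epsilon\ge32KW,$$
which is the third condition. There we also have $K\le200c_1W$, so the term subtracted in (9) is at most $W\sqrt{Km}/6$.

Lemma 6 now gives a lower bound of order $\sqrt{Km}/\epsilon$ in both models. On fixed data this has order
$$\min\{K^{2/3}\epsilon^{-1},\,K^{1/2}\epsilon^{-3/2}\}\asymp\min\{n^{1/3}\epsilon^{-2/3},\,n^{1/4}\epsilon^{-5/4}\}.$$
On sampled data it has order
$$\min\{K^{2/3}\epsilon^{-1},\,K^{1/4}\epsilon^{-5/4}\}\asymp\min\{n^{1/3}\epsilon^{-2/3},\,n^{1/8}\epsilon^{-9/8},\,\epsilon^{-3/2}\}.$$
We dropped a fourth term, $\epsilon^{-5/3}$, because it exceeds $\epsilon^{-3/2}$. This completes the proof of Theorem 2. ∎

### E.3 Nonnegative histograms

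Keep the same $K$, and take $m=1$ and $s=\lfloor1/(400\epsilon)\rfloor$. Condition (8) still holds, and configurations are now vectors $x\in\{\pm1\}^K$. Let
$$v_{i,b}(r)=\max(0,\,s-|r-z_{i1}-bs|),\qquad f_x=\sum_iv_{i,x_i}\in\mathcal F.$$
By (F1) and (F2),
$$\mathbb E_xf_x[h]\ge\tfrac34Ks,\qquad\mathbb E_xf_{-x}[h]\le\tfrac9{32}Ks.$$

If the prevalences of $H$ are nonnegative, then $v_{i,-x_i}[H]\ge0$. By (F3), its expectation under $x$ is at least $e^{-6\epsilon s}\ge0.98$ times its expectation when coordinate $i$ of the input is flipped. Summing over $i$ and averaging over $x$ gives
$$\operatorname{avg}_x\mathbb E_xf_{-x}[H]\ge0.98\operatorname{avg}_x\mathbb E_xf_x[H].$$
Each plug-in estimate has bias at most $\delta$. Hence $\frac9{32}Ks+\delta\ge0.98(\frac34Ks-\delta)$, and so $\delta\ge Ks/5$.

For small $c$, the term subtracted in (9) is at most $Ks/10$. The error is therefore $\Omega(K/\epsilon)$ in both models. Substituting the two values of $K$ proves Theorem 3. ∎

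## F Proof of Corollary 1

Let $\theta$ be the value of the property. In case 1, Theorem 1 bounds the error by
$$(1+O(1/L))\alpha+\tilde O(n^{\beta-1}\epsilon^{-3/2}).$$
In case 2, we apply (7) conditionally on the sample, and the error is at most
$$\alpha+\tilde O(n^{\beta-2/3}\epsilon^{-2/3}).$$
Under the respective conditions, each bound is at most $2\alpha$. ∎
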